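# Semi-Supervised Clustering in Sparse Graphs without Percolation of the Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Random must-link and cannot-link constraints shift the detection threshold of a sparse bi-cluster graph, and remove it only once they percolate. We ask whether percolation is needed when the constrained pairs are chosen after seeing the graph. For the assortative planted bi-partition model we prove that it is not. At every positive contrast $\theta$ between the clusters, a matching of arbitrarily small density gives better than random accuracy, provided that unlinked pairs may be queried. We then find the best accuracy at weak contrast. Fix the mean degree, and require every component of the constraint graph to have at most $k$ nodes. As $\theta\to0$, the optimal overlap is $\theta^{(1+o(1))D_*}$, where $D_*=1/[k(k-1)\theta^4]$ if all pairs are chosen at once and $D_*=1/[k(k-1)\theta^2]$ if they are chosen adaptively. Two rounds of queries attain the adaptive rate. In contrast, a threshold survives for every $k$ if the pairs are chosen independently of the graph, or only among its links.

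## I. Introduction

The clusters of a sparse random graph can be present and yet undetectable. In the planted bi-partition model, a node has on average $\alpha$ neighbors in its own cluster and $\gamma$ in the other. Put $d=\alpha+\gamma$ and $\theta=(\alpha-\gamma)/d$. The clusters can be estimated with better than random accuracy if and only if $d\theta^2>1$ [2–4].

Ver Steeg, Galstyan and Allahverdyan [1] studied how this picture changes under pairwise constraints, each of which states whether two nodes share a cluster. Their zero-temperature cavity analysis found that random hard constraints merely move the threshold until they form a giant component, and that the threshold then disappears. They also raised the question of non-random selection, and proposed spending the whole budget on one long chain. Both mechanisms rely on transitivity, since the constraints alone fix the relative labels of a positive fraction of the nodes.

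Later work has clarified the random case. Random constraints form a labeled block model, whose threshold was conjectured in [5] and established in [6,7]. Revealed node labels, which act like a chain, were studied in [8–10]. Actively chosen queries have mostly been analyzed for exact recovery, in graphs of logarithmic degree or with dense side information [11–13].

Here we ask how much can be achieved when large-scale transitivity is forbidden. Suppose that each node may take part in only one comparison or, more generally, that the constraints may join at most $k$ nodes together. Does a detection threshold remain? If not, how accurate can clustering be? To our knowledge, neither question has been considered.

We show that no threshold remains, even for $k=2$, and we determine the logarithm of the optimal overlap as $\theta\to0$, including its constant. The mechanism uses rare nodes of large degree $D$. Comparing a neighbor of one such node with a neighbor of another measures the product of their labels with bias $\theta^2$. If $k$ of these nodes are tied together, they have $kD$ neighbors, each of which can be compared with $k-1$ others. Order can therefore set in when $k(k-1)D\theta^4>1$. An adaptive strategy can also discard unfavorable answers, which improves the condition to $k(k-1)D\theta^2>1$. Our upper bounds show that no strategy does better on the logarithmic scale.

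The role of rare regions recalls the Griffiths phase of dilute magnets [14], and discarding unfavorable answers recalls advantage distillation in cryptography [15]. The upper bounds use classical correlation inequalities [16,17], information percolation [18,19], a star decomposition in the manner of [20], and the Bethe Hessian [21].

Section II defines the model, states the results and bounds the overlap by a sum over paths. Section III treats two settings in which the threshold survives. Section IV constructs the strategies, and Section V proves that they are optimal. Section VI discusses the results.

## II. Model

There are $n$ nodes with independent uniform labels $\sigma_v=\pm1$. Given the labels, each pair $uv$ is a link of $G$ independently with probability

$$\frac dn\,(1+\theta\sigma_u\sigma_v),\qquad d>0,\quad 0<\theta<1 .$$

This is the model of [1] with $n=2N$ and $\theta=2p_{in}-1$, except that the clusters are only asymptotically equal in size.

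A *strategy* sees $G$, may use its own random numbers, and queries pairs $uv$. Each query returns the constraint $\sigma_u\sigma_v$. We call a connected component of the graph of queried pairs a *bundle*; an unqueried node is a bundle by itself. **All bundles must have at most $k$ nodes**, where $k\ge2$ is fixed. For $k=2$ the constraints form a matching.

A *one-round* strategy chooses all its pairs before seeing any answer. An *adaptive* strategy may use all earlier answers. Finally, the strategy outputs $\hat\sigma\in\{\pm1\}^n$, and its overlap is

$$m=\limsup_{n\to\infty}\mathbb E|Q|,\qquad Q=\frac1n\sum_v\hat\sigma_v\sigma_v .$$

The corresponding accuracy is $(1+m)/2$. Let $m_k^{\rm one}$ and $m_k^{\rm ad}$ be the suprema of $m$ over the two classes. As in [1], $\rho$ denotes the average number of constraints per node.

**Theorem 1.**

(a) If the pairs are chosen independently of $(G,\sigma)$ and $kd\theta^2<1$, then $m=0$.

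(b) If only links of $G$ are queried, even adaptively, and $\theta\max(1,d)^k<1$, then $m=0$.

**Theorem 2.** For all $d>0$, $\theta\in(0,1)$ and $\rho>0$, there is a one-round strategy with $m>0$ that queries a matching with at most $\rho n/2$ pairs.

**Theorem 3.** Fix $d>0$ and $k\ge2$. As $\theta\to0$,

$$\ln\frac1{m_k^{\rm one}}\sim\frac{\ln(1/\theta)}{k(k-1)\,\theta^4},\qquad\qquad \ln\frac1{m_k^{\rm ad}}\sim\frac{\ln(1/\theta)}{k(k-1)\,\theta^2}. \tag{1}$$

Both rates are attained within any fixed budget $\rho>0$, and the second is attained with two rounds of queries.

For fixed parameters, all our strategies run in time polynomial in $n$. The limit $n\to\infty$ is always taken first, and $o_n(1)$ and "with high probability" refer to it. The symbol $o(1)$ refers to $\theta\to0$.

### A local bound on the overlap

In upper bounds we may fix the strategy's random numbers. The *data* are then $G$, the queries and the answers. Even for an adaptive strategy, the posterior is $\mathbb P(\sigma\mid G)$ restricted to the labelings consistent with the answers, because all such labelings produce the same queries. Moreover,

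$$\mathbb P(\sigma\mid G)\propto\prod_{uw\in G}(1+\theta\sigma_u\sigma_w)\prod_{uw\notin G}\Big(1-\frac dn(1+\theta\sigma_u\sigma_w)\Big). \tag{2}$$

With high probability, all degrees are at most $\ln n$, and $|\sum_{w\notin A}\sigma_w|\le n^{2/3}$ for every set $A$ of at most $n^{1/10}$ nodes. For such $G$, $A$ and $\sigma_{A^c}$, changing $\sigma_A$ changes the logarithm of the second product by

$$O\big(|A|\,(n^{2/3}+|A|+\ln n)/n\big)=o_n(1). \tag{3}$$

Let $B_v$ be a union of bundles containing $v$. Consider the Ising measure on $B_v$ with weight $\prod(1+\theta\sigma_u\sigma_w)$ over the links touching $B_v$. Impose the answers, and give the nodes outside $B_v$ their true labels. Let $h_v$ be the mean of $\sigma_v$ under this measure.

**Lemma 1.** Let a set of nodes $\mathcal E$ and the regions $B_v$, $v\notin\mathcal E$, be determined by the data. Suppose that $|B_v|\le n^{1/10}$ whenever all degrees are at most $\ln n$. Then

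$$\mathbb E|Q|\le\frac1n\,\mathbb E\Big[|\mathcal E|+\sum_{v\notin\mathcal E}|h_v|\Big]+o_n(1).$$

*Proof.* Let $\varphi(x)$ be $\sqrt n\,x$ truncated to $[-1,1]$. Then

$$|Q|\le n^{-1/2}+\frac1n\sum_v\hat\sigma_v\sigma_v\varphi(Q).$$

Bound the terms with $v\in\mathcal E$ by $1$. In each other term, delete the nodes of $B_v$ from the sum defining $Q$. This changes $\varphi(Q)$ by at most $|B_v|/\sqrt n$.

The coefficient of $\sigma_v$ is now bounded by $1$, and it is determined by the data and the labels outside $B_v$. By (2) and (3), the conditional mean of $\sigma_v$ given these is $h_v+o_n(1)$, outside an event of probability $o_n(1)$. ∎

Contract each bundle to a single vertex, keeping parallel links. An *exit path* is a self-avoiding path in this multigraph that starts at the bundle of $v$ and stops on first leaving $B_v$. Define

$$W_v(p)=\sum_{\text{exit paths}}p^{\,\text{number of links}} .$$

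**Lemma 2.**

(a) For all answers and outside labels, $|h_v|\le W_v(\theta)$.

(b) Fix $B_v$, the links touching it and the queried pairs. Let $\mathcal T$ be a forest containing $B_v$ and these links. If the labels on $\mathcal T$ have law proportional to $\prod_{uw\in\mathcal T}(1+\theta\sigma_u\sigma_w)$, then $\mathbb E h_v^2\le W_v(\theta^2)$.

*Proof.* (a) The answers leave one free spin per bundle. Merge all outside nodes into one further spin. Then $h_v$ is a two-point function of a zero-field Ising model with couplings $\pm\operatorname{artanh}\theta$. Replacing every coupling by its absolute value can only increase the absolute value of this function [16]. In a ferromagnet, the two-point function is at most the sum of $\prod_e\tanh J_e$ over self-avoiding paths between the two points [17].

(b) We use the information-percolation bound [18]; see also [19]. Let $x_u$ be independent uniform signs on a finite graph. On each edge observe $Y_{uw}=x_ux_w\xi_{uw}$, where the $\xi_{uw}$ are independent signs with means $\theta_{uw}$. Then $\mathbb E\big[\mathbb E(x_v\mid Y,x_S)^2\big]$ is at most the probability that $v$ is joined to $S$ when edges are open independently with probabilities $\theta_{uw}^2$.

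On the forest $\mathcal T$, the products $\xi_{uw}=\sigma_u\sigma_w$ are independent with mean $\theta$. Take independent uniform signs $z_u$ and put $x_u=z_u\sigma_u$, so that $x$ is uniform and independent of $\sigma$. Observe $Y_{uw}=z_uz_w=x_ux_w\xi_{uw}$ on the links of $\mathcal T$. Observe $x_ux_w$ exactly on the queried pairs in $B_v$, and reveal $x$ outside $B_v$.

Multiplication by $z$ carries the resulting posterior to the measure defining $h_v$. Hence the posterior mean of $x_v$ is $z_vh_v$. Finally, $v$ is joined to the outside only if some exit path is open. ∎

## III. Constraints That Leave a Threshold

*Proof of Theorem 1.* Take $\mathcal E=\emptyset$, and let $B_v$ consist of the bundles at distance less than $R$ from $v$ in the contracted graph.

(a) Fix the queried pairs. The expected number of self-avoiding contracted paths with $\ell$ links from $v$ is at most $(kd)^\ell$. Indeed, each step has at most $kn$ choices, and a forest of $\ell$ links is present with probability $(d/n)^\ell$. The same count shows that, with high probability, the links touching $B_v$ form a tree on the bundles. Their number is bounded in probability.

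Given any such tree and any labels on it, the probability that no other link touches $B_v$ is $e^{-d|B_v|}(1+o_n(1))$. So, conditionally on the tree, the labels have asymptotically the law in Lemma 2(b). All exit paths of the tree have $R$ links, and therefore

$$\mathbb Eh_v^2\le(kd\theta^2)^R+o_n(1).$$

Apply Lemma 1 and let $R\to\infty$.

(b) Each bundle is now connected in $G$. An exit path with $\ell\ge R$ links therefore lifts, injectively, to a self-avoiding path of $G$ from $v$ with at most $k\ell$ links. By Lemma 2(a),

$$\mathbb E|h_v|\le\sum_{\ell\ge R}\theta^\ell\,k\ell\,\max(1,d)^{k\ell}.$$

This tends to zero as $R\to\infty$, and Lemma 1 applies. ∎

## IV. Clustering with Designed Constraints

### A. Stars and blocks

Fix two degrees $D,D'\ge2$. Call a node a *center* if its degree is $D$ or $D'$ and no other node with one of these degrees lies within distance two. A center and its neighbors, the *leaves*, form a *star*. Different stars are disjoint. We list the leaves of each star in random order.

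The labeled graph converges locally, in probability, to a Poisson Galton–Watson tree [3]. Given this tree, the root label is uniform and the products of labels along links are independent with mean $\theta$. Consequently, the number of $D$-stars is $(\pi_D+o_n(1))n$ with high probability. Counting only the stars that are whole components of $G$ gives

$$\pi_D\ge e^{-d}\,\frac{(de^{-d})^D}{D!}\ge e^{-D\ln D-O(D)} . \tag{4}$$

For a leaf $w$ with center $c$, put $\xi_w=\sigma_c\sigma_w$. The empirical law of the $D$-stars converges to the law in which $\sigma_c$ is uniform and the $\xi_w$ are independent of it and of each other, with mean $\theta$. The same statements hold for $D'$.

We divide the $D$-stars at random into *blocks*, each with a fixed number of stars. Any bounded number of randomly sampled stars are asymptotically independent. By Chebyshev's inequality, the empirical law of the blocks therefore converges in probability to the product law.

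Each block will supply four disjoint *batches* of $P$ unqueried nodes, called *ports*, together with a guess $y_a=\pm1$ for each port. We call the block *$\mu$-good* if there is one sign $g$ such that

$$\frac gP\sum_{a\in\text{batch}}y_a\sigma_a\ge\mu\qquad\text{for each of its four batches.}$$

The sign $g$ is unknown and varies from block to block. The next lemma aligns these signs by spectral synchronization (compare [23]).

**Lemma 3.** For every $\mu>0$ there are $\varepsilon>0$ and $P_0$ with the following property. Suppose that $P\ge P_0$, that there is an even number $M\to\infty$ of blocks, and that with high probability all but $\varepsilon M$ of them are $\mu$-good. Then one can query a matching on the first three batches, chosen without using the guesses, and compute signs $\hat g_b$ for the blocks. With high probability there is a sign $\Gamma$ such that the average of $\Gamma\hat g_by_a\sigma_a$ over all ports $a$ in fourth batches is at least $\mu/2$, where $b$ is the block of $a$.

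*Proof.* Put a random 3-regular graph on the blocks. With high probability its spectral gap exceeds an absolute constant [22]. For each edge $bb'$, match one batch of $b$ to one batch of $b'$ by a uniformly random bijection, using each batch once. Let $S_{bb'}$ be the sign of $\sum y_ay_{a'}\sigma_a\sigma_{a'}$ over the matched pairs.

If both blocks are good, this sum times $g_bg_{b'}$ has mean at least $P\mu^2$ and variance at most $P^2/(P-1)\le2P$. Hence $S_{bb'}\ne g_bg_{b'}$ with probability at most $2/(P\mu^4)$, independently over edges. Define $g_b$ arbitrarily on the other blocks. For large $P_0$, at most $4\varepsilon M$ edges are then wrong, with high probability.

Let the unit vector $x$ minimize $\sum_{bb'}(x_b-S_{bb'}x_{b'})^2$, and put $\hat g_b=\operatorname{sign}x_b$. For the analysis we may change signs so that $g\equiv1$. The constant vector shows that the minimum is at most $16\varepsilon$, so

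$$\sum_{bb'}(|x_b|-|x_{b'}|)^2\le16\varepsilon .$$

By the spectral gap, $|x|$ is within squared distance $O(\varepsilon)$ of a constant vector. The endpoints of wrong edges therefore contribute $O(\varepsilon)$ to $\|x\|^2$, and so $\sum_{bb'}(x_b-x_{b'})^2=O(\varepsilon)$.

Using the gap again, $x$ is within squared distance $O(\varepsilon)$ of $\Gamma M^{-1/2}\mathbf 1$ for some sign $\Gamma$. Thus all but $O(\varepsilon M)$ blocks are good and satisfy $\Gamma\hat g_b=g_b$. The average in question is at least $\mu-O(\varepsilon)$. ∎

*Proof of Theorem 2.* Let a block be a single star with $D=4P$ leaves. Its ports are its leaves, with guesses $y\equiv1$. Take $\mu=\theta/2$, and let $g$ be the label of the center. By the law of large numbers, the block is $\mu$-good with probability at least $1-\varepsilon/2$ once $P$ is large.

Apply Lemma 3 to $M\sim c_0n$ blocks, with $c_0>0$ small enough for the budget and the supply of stars. Output $\hat g_by_a$ on the fourth batches and independent random signs elsewhere. Then

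$$\mathbb E|Q|\ge\mathbb E[\Gamma Q]\ge c_0P\mu/2-o_n(1).\qquad∎$$

### B. Blocks at the critical degree

From now on, put

$$p=\begin{cases}\theta^2&\text{for one round},\\ \theta&\text{for adaptive strategies},\end{cases}\qquad\qquad D_*=\frac1{k(k-1)p^2}.$$

Equation (1) says that the optimal overlap is $\theta^{(1+o(1))D_*}$. Fix $\delta\in(0,1)$, and let $D=\lceil(1+3\delta)D_*\rceil$ and $\eta=\delta/(2k^2)$. The batch size $P$ will be a large constant, independent of $\theta$.

A block consists of $(k+4)P$ stars with $D$ leaves each. We make the following queries in it.

1. Divide $kP$ of the stars into $P$ *hubs* of $k$ stars each, and bundle the $k$ centers of each hub. The centers of the other $4P$ stars are the ports.
2. For every set of $k$ hubs, form $r$ bundles with one leaf from each of these hubs, where
$$r=\Big\lfloor\frac{1+\delta}{Pp^2\binom{P-2}{k-2}}\Big\rfloor .$$
Any two hubs then share $r_2=r\binom{P-2}{k-2}\sim(1+\delta)/(Pp^2)$ bundles.
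3. For every port and every hub, match $r'=\lfloor\eta/(Pp^2)\rfloor$ leaves of the port's star with leaves of the hub.

There are enough leaves to use each at most once. A port needs $Pr'\le D$ of them, and a hub needs

$$\frac{r_2(P-1)}{k-1}+4Pr'\le\frac{1+3\delta}{(k-1)p^2}\le kD .$$

Let $s_i$ be the label of the first center of hub $i$, and let $t_a$ be the label of port $a$. The *corrected label* of a leaf $w$ is $s_i\xi_w$ if it belongs to hub $i$, and $t_a\xi_w$ if it belongs to port $a$. By step 1, it differs from $\sigma_w$ by a known sign. The answers therefore give all pairwise products of corrected labels within each bundle of leaves.

With one round we keep every block. In the adaptive case we keep a block only if the corrected labels agree within every bundle of leaves. For $\theta\le1/2$, this has probability at least $4^{-(k+4)PD}=e^{-O(D)}$ under the product law.

**Lemma 4.** There is $\mu=\mu(\delta,k)>0$ with the following property. For every $\varepsilon>0$, all sufficiently large $P$, and then all sufficiently small $\theta$, one can compute guesses from the answers so that a kept block is $\mu$-good with probability at least $1-\varepsilon/2$ under the product law.

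*Proof for one round.* Let $Y_{ij}$ be the sum of the $r_2$ observed products between hubs $i$ and $j$, divided by $\sqrt{r_2}$. Define $Y'_{ai}$ in the same way from the $r'$ products between port $a$ and hub $i$.

Condition on $(s,t)$. Different bundles are independent, and two different products in one bundle have covariance $O(\theta^2)$. As $\theta\to0$ with $P$ fixed, the central limit theorem gives the joint limit

$$Y_{ij}\to\sqrt{\frac{1+\delta}P}\,s_is_j+Z_{ij}\quad(i<j),\qquad Y'_{ai}\to\sqrt{\frac\eta P}\,t_as_i+Z'_{ai},$$

with independent standard Gaussians $Z_{ij}$ and $Z'_{ai}$.

Let $x$ be the top unit eigenvector of the symmetric matrix $Y$, with zero diagonal, and guess $y_a=\operatorname{sign}\sum_ix_iY'_{ai}$. In the Gaussian limit, the spiked Wigner theorem [24] gives

$$\langle x,s\rangle^2/P\to\delta/(1+\delta)\qquad\text{in probability as }P\to\infty .$$

The missing diagonal has norm $o(\sqrt P)$ and does not affect this limit.

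Put $g=\operatorname{sign}\langle x,s\rangle$. Given $s$, $t$ and $Y$, the variables $gy_at_a$ are independent. Each is the sign of $\sqrt{\eta/P}\,|\langle x,s\rangle|$ plus a standard Gaussian. With probability tending to one, their mean therefore exceeds a positive constant $2\mu$. So the block is good with probability tending to one as $P\to\infty$.

For fixed $P$, the boundary of this event has probability zero in the Gaussian limit. The conclusion thus carries over to small $\theta$.

*Proof for the adaptive case.* Given $(s,t)$, the $k$ corrected labels in a bundle of step 2 agree with probability

$$\prod_i\frac{1+\theta s_i}2+\prod_i\frac{1-\theta s_i}2=2^{1-k}\Big(1+\theta^2\sum_{i<j}s_is_j+O(\theta^4)\Big),$$

where $i$ and $j$ range over its hubs. A pair of step 3 agrees with probability $(1+\theta^2s_it_a)/2$. There are $O(\theta^{-2})$ bundles in all. As $\theta\to0$, the law of $(s,t)$ in a kept block therefore converges to the law proportional to

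$$\exp\Big(\frac{1+\delta}P\sum_{i<j}s_is_j+\eta\,\bar s\sum_at_a\Big),\qquad\bar s=\frac1P\sum_is_i .$$

The marginal of $s$ is the Curie–Weiss measure at inverse temperature $1+\delta$, reweighted by $\cosh(\eta\bar s)^{4P}$. Under the Curie–Weiss measure, $|\bar s|$ exceeds some $c_\delta>0$ with probability tending to one as $P\to\infty$ [25]. The extra weight increases with $|\bar s|$, so it can only raise this probability.

Given $s$, the $t_a$ are independent with mean $\tanh(\eta\bar s)$. Take $y\equiv1$, $g=\operatorname{sign}\bar s$ and $\mu=\frac12\tanh(\eta c_\delta)$. ∎

### C. Spreading the information

*Proof of the lower bounds on the overlap in Theorem 3.* Apply Lemma 3 to the kept blocks, and call the ports of the fourth batches *seeds*. By (4), the seeds have density at least $e^{-D\ln D-O(D)}$. Guessing only the seeds would give too small an overlap, so we pass their information on to more common stars.

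Take $D'=\lfloor D/\ln D\rfloor$, so that $\pi_{D'}\ge e^{-O(D)}$. Let $j$ be the least integer for which $(D')^{-j}$ is at most the seed density. Then $j\le(1+o(1))D$.

Choose $\lfloor\pi_{D'}n/(2(D')^j)\rfloor$ seeds at random. Match each chosen seed with the center of a $D'$-star. Match every leaf of that star with the center of a new $D'$-star, and continue for $j$ levels of stars. Each seed uses at most $(D')^j$ stars, so with high probability there are enough. We assign the stars to these positions by an independent random permutation.

Consider a leaf $u$ in the last level. It is reached from a seed $a=w_0$, in a block $b$, through centers and leaves $c_1,w_1,\dots,c_j,w_j=u$. Output

$$\hat\sigma_u=\hat g_by_a\prod_{i=1}^j\sigma_{w_{i-1}}\sigma_{c_i},\qquad\text{so that}\qquad\hat\sigma_u\sigma_u=\hat g_by_a\sigma_a\prod_{i=1}^j\xi_{w_i}.$$

Output independent random signs at all other nodes.

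Condition on $G$, on $\sigma$, and on all choices concerning the blocks. With high probability, the random choice of the seed gives $\Gamma\hat g_by_a\sigma_a$ a mean of at least $\mu/2$. The independent placement of the stars gives the last product the mean $\theta^j+o_n(1)$. The last level contains $(\pi_{D'}/2+o_n(1))n$ leaves, and hence

$$m\ge\tfrac14\,\mu\,\pi_{D'}\,\theta^j\ge\theta^{(1+3\delta+o(1))D_*}.$$

Let $\delta\to0$.

In the one-round case, no query depends on an answer. In the adaptive case, steps 1–3 form the first round and all remaining queries form the second. Every query lies within the stars, whose total fraction of the nodes tends to zero with $\theta$. So any fixed budget suffices. ∎

## V. Limits of Designed Constraints

Fix $\delta\in(0,1)$, and put $\Delta=\lfloor(1-\delta)D_*\rfloor$ and $p_1=\sqrt{1+\delta}\,p$. We will delete very few nodes and show that the path sums on the remaining graph converge, however the bundles are chosen.

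### A. Exceptional nodes

There is an integer $c=c(d)$ such that, with high probability, every set of $i$ nodes spans at most $ci$ links. Indeed, the union bound

$$\sum_{i=1}^n\Big[\frac{en}i\Big(\frac{edi}{cn}\Big)^c\Big]^i$$

is $o_n(1)$ for large $c$.

On this event, repeatedly removing a node of least degree orients $G$ with out-degrees at most $2c$. The norm of a nonnegative matrix is at most the geometric mean of its largest row sum and largest column sum. So every subgraph of $G$ with maximum degree $\ell$ has adjacency norm at most

$$2\sqrt{2c\ell}. \tag{5}$$

Let $\zeta>0$ be a small constant, chosen below, and put $\nu=\lceil8/\zeta\rceil$. Call a node *heavy* if its degree exceeds $\zeta\Delta$, and *light* otherwise. Let $\mathcal E_0$ consist of the nodes that

- have degree greater than $\Delta$, or
- have at least $\nu$ heavy nodes within distance two, or
- lie on a cycle of length four.

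Let $\mathcal E$ be the union of the bundles that meet $\mathcal E_0$, and put $V=\sum_{u\in\mathcal E}(1+\deg u)$.

**Lemma 5.** Uniformly over strategies, $\limsup_n\mathbb EV/n\le\Delta^{-(1-o(1))\Delta}$.

*Proof.* We have

$$V\le k(\Delta+1)|\mathcal E_0|+\sum_{u:\,\deg u>\Delta}\deg u .$$

A degree equals $i$ with probability at most $(2d)^i/i!$. This bounds both the last sum and the number of nodes of the first kind.

A node of the second kind lies in a tree with $i\le2\nu+1$ nodes whose degrees sum to more than $\nu\zeta\Delta\ge8\Delta$. For small $\theta$, at least $2\Delta$ further links touch this tree. The expected number of trees of that size through a given node is bounded independently of $\theta$. Given the tree, the further links occur with probability at most $(2di)^{2\Delta}/(2\Delta)!\le\Delta^{-\Delta}$.

The expected number of nodes of the third kind is bounded in $n$. ∎

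### B. Path sums

Assume that (5) holds, and let $G'=G-\mathcal E$. Let $K_{uw}$ be the sum of $p_1^\ell$ over self-avoiding paths of length $\ell\ge1$ from $u$ to $w$ in $G'$.

**Lemma 6.** For a suitable $\zeta$, there is $\delta'=\delta'(\delta,k)>0$ such that $(k-1)\|K\|\le1-\delta'$ for all small $\theta$.

*Proof.* Let $F$ consist of the links of $G'$ that join a heavy node to a light node with no other heavy neighbor. Then $F$ is a disjoint union of stars with at most $\Delta$ leaves each.

Any other link at a heavy node $u$ of $G'$ leads to a heavy node, either directly or through one light node. Since $u\notin\mathcal E_0$, there are at most $2\nu$ such links. For small $\theta$, the links of $G'$ outside $F$ therefore form a graph of maximum degree at most $\zeta\Delta$.

Write $\mathsf A$ and $\mathsf D$ for the adjacency and degree matrices of $G'$, and consider the Bethe Hessian

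$$\mathsf H(x)=(1-x^2)I+x^2\mathsf D-x\mathsf A,\qquad0\le x\le p_1 .$$

A star with $\ell$ leaves contributes to $x^2\mathsf D-x\mathsf A$ a matrix whose least eigenvalue is at least that of

$$\begin{pmatrix}z&-\sqrt z\\-\sqrt z&0\end{pmatrix},\qquad z=x^2\ell\le\frac{1-\delta^2}{k(k-1)} .$$

That eigenvalue is $-y$, where $y\in[0,1)$ solves $y^2/(1-y)=z$. The left side is increasing and equals $1/[k(k-1)]$ at $y=1/k$. Hence $y\le y_0$ for some $y_0(\delta,k)<1/k$.

For the remaining links, drop their nonnegative contribution to $\mathsf D$ and apply (5), using $p_1^2\Delta\le1$. This gives

$$\mathsf H(x)\succeq\big(1-p_1^2-y_0-2\sqrt{2c\zeta}\,\big)I\succeq\lambda I$$

for a constant $\lambda(\delta,k)>1-1/k$, once $\zeta$ and $\theta$ are small.

Let $\mathsf A_\ell$ count the non-backtracking walks of length $\ell$. These matrices satisfy $\mathsf A_2=\mathsf A^2-\mathsf D$ and $\mathsf A_{\ell+1}=\mathsf A\mathsf A_\ell-(\mathsf D-I)\mathsf A_{\ell-1}$ for $\ell\ge2$. For small $x$, this yields the classical identity

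$$\sum_{\ell\ge0}x^\ell\mathsf A_\ell=(1-x^2)\,\mathsf H(x)^{-1}.$$

The coefficients are nonnegative, and the right side has no pole in $[0,p_1]$. By Pringsheim's theorem, the identity holds at $x=p_1$.

Self-avoiding paths are non-backtracking, so $I+K$ is entrywise at most this sum. As $K$ is symmetric and nonnegative,

$$1+\|K\|=\|I+K\|\le\frac1\lambda<\frac k{k-1}.\qquad∎$$

For $v\notin\mathcal E$, let $B_v$ consist of the bundles at distance less than $R$ from $v$ in the contraction of $G'$. Degrees in $G'$ are at most $\Delta$. So there is $C_R$, independent of $n$, such that $|B_v|\le C_R$ and each node lies in at most $C_R$ of these regions.

Let $J_{uw}=1$ if $u\ne w$ lie in the same bundle outside $\mathcal E$, and $J_{uw}=0$ otherwise. Then $\|J\|\le k-1$. A self-avoiding contracted path alternates between self-avoiding paths of $G'$ and jumps within a bundle. Give each link the weight $p_1$, and allow a jump at either end. The total weight of such paths from $v$ to $u$ is then at most $T_{vu}$, where

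$$T=(I+J)\sum_{i\ge0}(KJ)^i\,(I+K),\qquad\|T\|\le\frac{2k}{\delta'} .$$

An exit path either enters $\mathcal E$ on its last step, or stays in $G'$ and has at least $R$ links. Let $f(u)$ be the number of neighbors of $u\notin\mathcal E$ that lie in $\mathcal E$. Then $\|f\|^2\le\Delta V$, and

$$W_v(p)\le(Tf)_v+(p/p_1)^R\,(T\mathbf 1)_v .$$

Therefore

$$\frac1n\sum_{v\notin\mathcal E}W_v(p)^2\le2\|T\|^2\Big(\frac{\Delta V}n+(1+\delta)^{-R}\Big). \tag{6}$$

This holds for all choices of bundles simultaneously. On the unlikely event that (5) fails, we use Lemma 1 with every node exceptional, at a cost of $o_n(1)$.

### C. Proof of the upper bounds in Theorem 3

*Adaptive strategies.* Here $p=\theta$. Combine Lemma 1, Lemma 2(a) and the Cauchy–Schwarz inequality with (6) and Lemma 5. Letting $n\to\infty$ and then $R\to\infty$ gives

$$m_k^{\rm ad}\le\Delta^{-(1/2-o(1))\Delta}=\theta^{(1-\delta-o(1))D_*},$$

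because $\ln\Delta\sim2\ln(1/\theta)$.

*One round.* Here $p=\theta^2$. The queried pairs, $\mathcal E$ and the regions $B_v$ depend only on $G$. To use Lemma 2(b), we must control the law of the labels near $B_v$, although the strategy has selected this set by looking at the whole graph. We use the Edwards–Sokal representation [26].

Mark each link between equal labels *active*, independently with probability $2\theta/(1+\theta)$. A pair is then an inactive link with probability $d(1-\theta)/n$, whatever its labels. The expected number of active self-avoiding paths of length $L$ from a node is at most $(d\theta)^L$, and we may assume $d\theta<1$.

Let $U$ be the set of nodes within distance $L$ of $B_v$ in $G$. Let $X$ consist of the nodes outside $U$ and all nodes joined to them by active paths. Put $U_0=U\setminus X$.

Condition on $G$, $X$ and $\sigma_X$. All links between $X$ and $U_0$ are inactive, so their weights do not depend on the labels. The conditioning places no restriction on the marks inside $U_0$. Summing over those marks and using (3), we find that the labels on $U_0$ have, up to $o_n(1)$ in total variation, the law proportional to

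$$\prod_{uw\in G[U_0]}(1+\theta\sigma_u\sigma_w).$$

Call $v$ *regular* if $G[U]$ is a forest and $U_0$ contains $B_v$ and all its neighbors. This property is determined by $G$ and $X$. For regular $v$, Lemma 2(b) gives

$$\mathbb E\big(|h_v|\;\big|\;G,X,\sigma_X\big)\le W_v(\theta^2)^{1/2}+o_n(1),$$

outside the unlikely event on which (3) fails.

It remains to count the irregular nodes. Suppose first that $G[U]$ contains a cycle. Since $U$ is spanned by at most $C_R$ trees of depth at most $L$, it then contains a cycle of length at most $C_R(2L+1)$. The expected number of nodes within distance $L$ of so short a cycle is bounded in $n$. Each of them lies in at most $C_R$ regions, so this case affects a fraction $o_n(1)$ of the nodes $v$.

Otherwise, some node $u$ in $B_v$ or adjacent to it starts an active path of length $L$. Each $u$ plays this role for at most $C_R(1+\deg u)$ nodes $v$. By Cauchy–Schwarz, the expected fraction of such $v$ is $O\big(C_R(d\theta)^{L/2}\big)$.

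Apply Lemma 1. By Jensen's inequality, the mean of $W_v^{1/2}$ is at most the fourth root of the mean of $W_v^2$. Let $n$, $L$ and $R$ tend to infinity, in that order. Then (6) and Lemma 5 give

$$m_k^{\rm one}\le\Delta^{-(1/4-o(1))\Delta}=\theta^{(1-\delta-o(1))D_*},$$

because now $\ln\Delta\sim4\ln(1/\theta)$. Letting $\delta\to0$ in both cases completes the proof of Theorem 3. ∎

## VI. Discussion

For random constraints, the detection threshold disappears when the constraints percolate. For designed constraints, a matching is enough, because the links of the graph carry information from one bundle to the next. Theorem 1 shows that two freedoms are needed for this: the strategy must look at the graph, and it must be allowed to compare nodes that are not linked.

Percolation still matters quantitatively. A chain gives an overlap of order at least $\rho$ at any contrast, whereas the optimal overlap with bounded bundles vanishes faster than any power of $\theta$. The detectable phase found here is thus a rare-region effect, and at weak contrast it is visible only in very large graphs. Within this phase, adaptivity changes the power in the exponent from $\theta^{-4}$ to $\theta^{-2}$. Rounds beyond the second do not change the leading term.

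Our upper bounds apply to every estimator, including the constrained ground state studied in [1]. Our lower bounds use estimators built for the purpose, and we do not know whether some matching removes the threshold for the ground state itself. The constructions also need unbounded degrees. For bounded-degree ensembles, Section V suggests that the thresholds are given by $(k-1)\|K\|=1$, with link weight $\theta^2$ for one round and $\theta$ for adaptive strategies. We have not proved this.
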